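# Matrix Completion under Exchangeable Structural Constraints: The Sample Complexity Is the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many entries are needed to complete a matrix that obeys a general structural constraint. Existing general bounds lose a logarithmic factor and depend on a coherence, spikiness or width parameter. We show that none of these is needed for identification when the constraint is unchanged by relabelling rows and columns.

For every irreducible algebraic family with this symmetry, of dimension $k$ and with $n$ rows and columns in total, $k+O(\sqrt{kn\log n}+n\log n)$ uniformly random entries determine a generic member up to finitely many choices. All three terms are necessary in general. The completion is unique if $k$ is increased by the binary logarithm of the degree of the family. No increase is needed for latent factor models with any polynomial kernel, for latent dimension up to about the square root of the shorter side.

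For arbitrary sampling probabilities, which may depend on the unknown matrix, we determine the expected dimension of the set of completions to within $O(\sqrt{kn}+n)$. For matrices made of heterogeneous blocks, we obtain the sharp region of per-block sample sizes. Whenever the completion is unique, maximum likelihood is consistent as the noise vanishes, for every exponential family. The results are information-theoretic.

## 1. Introduction

Matrix completion is possible only because the unknown matrix has structure, and most of the theory takes that structure to be low rank (Candès and Recht, 2009). Gunasekar, Ravikumar and Ghosh (2014) argued for a theory of general structural constraints under exponential family noise, and pointed to Euclidean distance matrices and contractions as examples. They analyzed decomposable norm regularizers, and Gunasekar, Banerjee and Ghosh (2015) considered arbitrary norms. Both papers ask for a sample size equal to a complexity parameter times a logarithm. Both error bounds contain a spikiness term that persists when the noise vanishes.

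Our *first question* is how many random entries a general structure really requires. A family with $k$ degrees of freedom needs at least $k$ measurements, and $k+1$ generic linear measurements identify a given member. Entries are far from generic measurements. The best general bound that we know, due to Király and Theran (2013), is $O(\mu k\log n)$, where $\mu\ge1$ measures the coherence of the family. They also show that the logarithm cannot be removed for arbitrary families.

Sharper results have relied on particular structures. Order-optimal bounds are now available for incoherent low-rank matrices (Yan et al., 2026). For distances between $n$ points, the sharp threshold was found in fixed dimension by Lew et al. (2023), and in dimension $o(\sqrt n)$ by Peled and Peleg (2024). Krivelevich, Lew and Michaeli (2026) located it up to a constant factor in all dimensions.

The bound of Király and Theran leaves finitely many completions. Our *second question* is when the completion is unique. Finally, real data are not sampled uniformly. Different data types are observed at different rates, and the chance of seeing an entry may depend on the matrix. Our *third question* is what replaces the dimension count in that case.

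We answer these questions under one assumption: the structure does not depend on how the rows and columns are labelled. For every such structure with $k\gg n\log n$, a sample of $(1+o(1))k$ entries leaves finitely many completions. For polynomial models of bounded degree, $O(k)$ entries give uniqueness. For a broad class of nonlinear latent factor models, $(1+o(1))k$ entries do. Under non-uniform sampling, the only obstruction, up to lower-order terms, is a set of entries that receives fewer samples than the degrees of freedom confined to it.

The proofs use very little algebra. We first pretend that a few whole rows and columns, called *anchors*, have been revealed. Any row can be relabelled as an anchor, so $t$ anchor rows and columns compensate for *any* $t$ missing entries. This turns a small probability of determining an entry into an exponentially small probability of failure. We then show that scattered random entries are at least as useful as the anchors.

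### 1.1 Notations and Preliminaries

Let $\mathcal V$ be a set of $n\ge2$ indices, partitioned into $L$ *groups*. Write $n(i)$ for the size of the group containing $i$. An *entry* is an unordered pair of distinct indices. A *block* consists of all pairs between two given groups, or all pairs inside one group. The set $E$ of entries is a union of blocks, and every index belongs to some entry.

An $n_1\times n_2$ matrix has two groups, one block and $n=n_1+n_2$. The off-diagonal part of a symmetric matrix has one group and one block. Further groups describe different kinds of rows or columns. We write $\Gamma$ for the permutations of $\mathcal V$ that preserve every group. The projection onto the coordinates $S\subseteq E$ is $\mathcal P_S$, and $p(A)=\sum_{e\in A}p_e$.

**Definition 1 (Degrees of freedom).** Let $\mathcal M\subseteq\mathbb C^E$ be an irreducible algebraic variety of dimension $k$, with coordinate functions $\theta_e$. For $S\subseteq E$, let $\mathcal M_S$ be the closure of $\mathcal P_S(\mathcal M)$, and put
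$$F_S=\mathbb C(\theta_e:e\in S),\qquad \rho(S)=\dim\mathcal M_S,\qquad \operatorname{cl}(S)=\{e:\rho(S\cup e)=\rho(S)\}.$$
For $A\subseteq B\subseteq E$, put $\nu_B(A)=\rho(B)-\rho(B\setminus A)$ and $\nu=\nu_E$. Thus $\nu(A)$ is the number of degrees of freedom left when all entries outside $A$ are known.

**Definition 2 (Completability).** The *completions* of $\Theta\in\mathcal M$ from $\Omega\subseteq E$ are the members of $\mathcal M$ that agree with $\Theta$ on $\Omega$. We call $\Omega$ *finitely completable* if $\rho(\Omega)=k$, and *uniquely completable* if $F_\Omega=F_E$.

We use the following standard facts (Harris, 1992; Heintz, 1983). A property holds *generically* if it holds outside a proper subvariety.

- **(F1)** $\rho$ is the rank function of a matroid. In particular, it is submodular and $\operatorname{cl}$ has the exchange property. The number $\rho(S)$ is the transcendence degree of $F_S$, and also the rank of $\mathcal P_S$ on a generic tangent space. Near a generic $\Theta$, its completions from $S$ form a manifold of dimension $k-\rho(S)$.
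- **(F2)** If $\rho(S)=k$, a generic $\Theta$ has exactly $[F_E:F_S]$ completions from $S$. This number is at most $\deg\mathcal M$.
- **(F3)** $\deg\mathcal M_S\le\deg\mathcal M$. If $\mathcal M$ is the closure of the image of a polynomial map of degree at most $\Delta$, then $\deg\mathcal M\le\Delta^k$.

Uniqueness over $\mathbb C$ implies uniqueness among real matrices.

## 2. Structured Matrix Completion

The target is a matrix $\Theta^*\in\mathcal M$.

**Sampled observations.** For $p\in[0,1]^E$, the random set $\Omega_p$ contains each entry $e$ independently with probability $p_e$. Sampling is *uniform* if $p$ is constant, and then $N=p(E)$ is the expected sample size.

Completability is monotone, and a binomial variable with integer mean $N$ is at most $N$ with probability at least $1/2$. Drawing exactly $N$ distinct entries therefore at most doubles the failure probabilities below.

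### 2.1 Applications

Each of the following families has an irreducible closure that is invariant under $\Gamma$.

**Low rank.** Matrices of rank $r$ have $k=r(n_1+n_2-r)$.

**Euclidean distances.** The squared distances between $n>r$ points of $\mathbb R^r$ have $k=rn-\binom{r+1}2$.

**Extreme contractions.** For $n_1>n_2$, the isometries $\Theta^\top\Theta=I$ have $k=n_1n_2-\binom{n_2+1}2$.

**Nonlinear latent factors.** Let $\Theta_{ij}=\phi(u_i,v_j;z)$, with $u_i,v_j\in\mathbb R^r$, unknown shared weights $z\in\mathbb R^m$ and polynomial $\phi$. Then $k\le rn+m$, although $\Theta$ may have full rank.

**Superpositions.** Sums and entrywise products of such families are again such families. Their dimension is at most the sum of the dimensions.

**Heterogeneous data.** Different groups of columns may follow different models with shared row factors.

### 2.2 Log-likelihood

In the noisy problem, each $e\in\Omega$ yields $J$ independent draws from a natural exponential family, with density $\exp(X\Theta^*_e-G_e(\Theta^*_e))$ relative to a base measure. The family may differ between entries. If $\bar X_e$ is the average of the draws, the negative log-likelihood is, up to an additive constant,
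$$J\sum_{e\in\Omega}\big(G_e(\Theta_e)-\bar X_e\Theta_e\big).$$
This covers Gaussian noise of variance $1/J$, binomial data with $J$ trials, and Poisson counts with exposure $J$.

### 2.3 Discussion and directions for future work

The matroid view of completion was developed by Király, Theran and Tomioka (2015). Király, Rosen and Theran (2013) studied algebraic matroids with row and column symmetry. The principle that symmetry can force a threshold to sit at the counting bound comes from the work of Kudekar et al. (2017) on linear codes. Their argument uses double transitivity. Row and column permutations are not doubly transitive on entries, and we need sampling rates that tend to zero polynomially, so we use a different mechanism.

Revealing an anchor resembles coning in rigidity theory (Whiteley, 1983). Our deterministic uniqueness criterion, Lemma 4, is modelled on results of Tanigawa (2015) for distances and of Jackson, Jordán and Tanigawa (2016) for low rank.

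We give no efficient algorithm, and the constant in our noisy bound depends on the target and the sample. Reducible structures, such as a sparse component with unknown support, are not covered. Neither are schemes that choose each entry after seeing which earlier entries were drawn. Stability and computation at these sample sizes are the natural next questions.

## 3. Main Result and Consequences

**Assumption 1 (Exchangeable structure).** The variety $\mathcal M$ is irreducible and invariant under $\Gamma$.

**Assumption 2 (Generic target).** $\Theta^*$ lies outside the exceptional subvarieties in (F1) and (F2), for all $S\subseteq E$.

Assumption 2 takes the place of incoherence and spikiness conditions. In a polynomially parametrized model it holds for Lebesgue-almost every real parameter. It serves all samples at once, so $p$ may depend on $\Theta^*$ in any way.

The last assumption is used only to obtain uniqueness with leading constant one.

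**Assumption 3 (Latent factor model).** $\mathcal M$ is the closure of the set of $n_1\times n_2$ matrices $\Theta_{ij}=x_i^\top y_j$ with $x_i\in X$ and $y_j\in Y$. Here $X,Y\subseteq\mathbb C^D$ are irreducible varieties of dimensions $r_1,r_2\le r$, and each spans $\mathbb C^D$. Moreover $n_1,n_2\ge r+2$, and deleting two rows and two columns lowers the dimension by exactly $2(r_1+r_2)$.

Every model $\Theta_{ij}=\phi(u_i,v_j)$ with a polynomial kernel on $\mathbb R^r\times\mathbb R^r$ has this form. Write $\phi(u,v)=f(u)^\top g(v)$ with $D$ minimal, and let $X,Y$ be the closures of the images of $f,g$. The last sentence of Assumption 3 holds **automatically** when $n_1,n_2\ge r^2+r+2$, whatever the kernel (Appendix A.4). For matrices of rank $r$ it holds as soon as $n_1,n_2\ge r+2$.

### 3.1 M-estimator for Structured Matrix Completion

Fix compact intervals $I_e$ in the interiors of the natural parameter domains, with $G_e''\ge\mu>0$ on $I_e$. Let $\mathcal K=\mathcal M\cap\prod_eI_e$. The constrained maximum likelihood estimator is
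$$\widehat\Theta\in\operatorname*{argmin}_{\Theta\in\mathcal K}\ \sum_{e\in\Omega}\big(G_e(\Theta_e)-\bar X_e\Theta_e\big).\tag{1}$$

### 3.2 Main Results

Assumptions 1 and 2 are in force throughout. Let $0<\delta\le1/2$, let $C$ be a sufficiently large absolute constant, and put
$$\ell=\log(n/\delta),\qquad s(h)=\sqrt{hLn\ell}+Ln\ell .$$

**Theorem 1 (Uniform sampling).** *Let $E$ be a single block, so that $L\le2$. Sample $\Omega$ uniformly with expected size $N$. In each case below, the conclusion holds with probability at least $1-\delta$.*

*(a) If $N\ge k+Cs(k)$, then $\Omega$ is finitely completable.*

*(b) If $N\ge h+Cs(h)$ with $h=k+\log_2\deg\mathcal M$, then $\Omega$ is uniquely completable.*

*(c) If $N\ge k+Cs(k)$ and Assumption 3 holds, then $\Omega$ is uniquely completable.*

No set of fewer than $k$ entries is finitely completable. So for $k\gg n\log n$, random entries do as well, to first order, as the best possible design. By (F3), part (b) applies to every polynomial model of degree $\Delta$ with $h\le(1+\log_2\Delta)k$.

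For general probabilities, define the *deficit*
$$\operatorname{def}(p)=\max_{A\subseteq E}\big(\nu(A)-p(A)\big)\ \ge0 .$$
Recall that $k-\rho(\Omega)$ is the dimension of the set of completions near $\Theta^*$.

**Theorem 2 (Arbitrary sampling).** *Let $p\in[0,1]^E$ be arbitrary.*

*(a) We have*
$$\operatorname{def}(p)\ \le\ \mathbb E\big[k-\rho(\Omega_p)\big]\ \le\ \operatorname{def}(p)+\sqrt{2kLn}+Ln .$$

*(b) Let $t\ge1$ be an integer, let $0<\varepsilon<1$, and put $\tau_{\{i,j\}}=2t/n(i)+2t/n(j)$. Suppose that $p\ge q+\tau$ for some $q\ge0$. Suppose also that every set $B$ of entries left after deleting $t$ indices from each group satisfies*
$$(1-\varepsilon)\,q(A)\ge\nu_B(A)\qquad\text{for all }A\subseteq B.\tag{2}$$
*Then $\Omega_p$ is finitely completable with probability at least $1-k(e^{-\varepsilon t}+Le^{-t/4})$.*

For a general matroid, independent sampling with zero deficit can miss a fraction close to $1/e$ of the rank (Calinescu et al., 2007). Part (a) says that exchangeability reduces this fraction to $O(\sqrt{Ln/k})$.

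### 3.3 Corollaries

When each block has its own sampling rate, only unions of blocks need to be checked.

**Corollary 1 (Heterogeneous blocks).** *Let $p$ be constant on each block, and suppose that*
$$p(A)\ge\nu(A)+Cs(k)\qquad\text{for every nonempty union }A\text{ of blocks}.$$
*Then, with probability at least $1-\delta$, $\Omega_p$ is finitely completable, and under Assumption 3 it is uniquely completable. Conversely, every finitely completable $\Omega$ satisfies $|\Omega\cap A|\ge\nu(A)$ for all $A$.*

For example, take two data types with separate dimensions $k_1,k_2$ and joint dimension $k$. Up to $O(s(k))$, the necessary and sufficient sample sizes are
$$N_1\ge k-k_2,\qquad N_2\ge k-k_1,\qquad N_1+N_2\ge k .$$
This is the region of Slepian and Wolf (1973), with dimension in place of entropy.

**Corollary 2 (Exponential family noise).** *Let $\mathcal M$ be defined over $\mathbb R$, and let $\Theta^*\in\mathcal K$. If $\Omega$ is uniquely completable, there is $c=c(\mathcal K,\Theta^*,\Omega)>0$ such that, for all $J$, the estimator (1) satisfies*
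$$\mathbb E\|\widehat\Theta-\Theta^*\|_F^2\le\frac{4}{c^2\mu^2J}\sum_{e\in\Omega}G_e''(\Theta^*_e).$$
*If $\Omega$ is not finitely completable, a curve of real matrices in $\mathcal M$ through $\Theta^*$ produces the same distribution of data for every $J$.*

In particular, there is no error floor at the sample sizes of Theorem 1(b) and (c).

**Remark 1 (The error terms are necessary).** Rank-one square matrices need order $n\log n$ entries, since every row must be hit. Next take rank $r\ge\log n$, with $n_1=4r$ and $n_2\ge n_1^2$. Then $k\le(r+1)n_2$, and every column needs $r$ entries. At $N=k+c\sqrt{kn\log n}$ with $c$ small, binomial tail bounds show that some column has fewer, with probability tending to one.

**Remark 2 (The degree is necessary).** Consider the family $\Theta_{ij}^2=a_i+b_j$. It is irreducible, because the forms $a_i+b_j$ are multiplicatively independent modulo squares. It is cut out by $|E|-k$ quadrics, so $k+\log_2\deg\mathcal M\le|E|$. Uniqueness requires all $|E|$ entries, since the sign of an unobserved entry is free.

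**Remark 3 (The symmetry is necessary).** Matrices that are constant on the cells of a fixed $\sqrt k\times\sqrt k$ grid of equal cells need order $k\log k$ entries. Their symmetry group is transitive on entries, so transitivity alone is not enough.

**Remark 4 (Scope).** The statements about finite completability use only that $\rho$ is a $\Gamma$-invariant matroid rank function. They therefore also give local identifiability for analytic kernels, through the matroid of the Jacobian. For distance matrices, Theorem 1(a) specializes to the rigidity threshold conjectured by Krivelevich, Lew and Michaeli (2023).

## 4. Proof

An *anchor set* consists of $t$ indices from each group. Given one, let $P$ be the set of entries containing an anchor, and let $B=E\setminus P$. With $\tau$ as in Theorem 2(b),
$$|P|\le tLn,\qquad \tau(E)\le2tLn .$$
Lemmas 1, 3 and 4 are proved in the appendix.

### 4.1 Proof of Theorem 1

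There are three steps.

- Counting shows that an entry is determined with probability at least $n^{-2}$.
- Anchors amplify this probability to nearly one.
- The anchors are replaced by independent entries.

We treat (a) and (b) together. In case (a), let $h=k$ and write $S\vdash e$ if $e\in\operatorname{cl}(S)$. In case (b), let $h=k+\log_2\deg\mathcal M$ and write $S\vdash e$ if $\theta_e\in F_S$. Both relations are monotone in $S$. Both are $\Gamma$-invariant, since each $\sigma\in\Gamma$ induces an automorphism of $F_E$ that permutes the $\theta_e$.

**Lemma 1.** *For every $S\subseteq E$, at most $h$ entries $e\in S$ satisfy $S\setminus e\nvdash e$.*

**Lemma 2 (Amplification).** *Fix an anchor set and $e\in B$. Let $q\in[0,1]^E$, $0<\varepsilon<1$ and $y=(1-\varepsilon)q$. Then*
$$\mathbb P\big((\Omega_y\cap B)\setminus e\vdash e\big)\cdot\mathbb P\big(\Omega_q\cup P\nvdash e\big)\le(1-\varepsilon)^t .$$

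*Proof.* Define two families of subsets of $B\setminus e$:
$$\mathcal A=\{S:S\vdash e\},\qquad\mathcal B=\{T:T\cup P\nvdash e\}.$$
We claim that $|S\setminus T|>t$ for all $S\in\mathcal A$ and $T\in\mathcal B$.

Suppose not. From each $f\in S\setminus T$ choose an index that is not in $e$. At most $t$ indices are chosen. Let $\sigma\in\Gamma$ exchange them with distinct anchors of the same groups and fix all other indices. Then $\sigma e=e$, so $\sigma S\vdash e$. An entry of $S$ containing a chosen index is mapped into $P$. Every other entry of $S$ is fixed and belongs to $T$. Hence $\sigma S\subseteq T\cup P$, which contradicts $T\in\mathcal B$.

Let $\pi_y,\pi_q$ be the laws of $\Omega_y,\Omega_q$ restricted to $B\setminus e$. For $S\in\mathcal A$ and $T\in\mathcal B$,
$$\pi_y(S)\,\pi_q(T)\le(1-\varepsilon)^t\,\pi_q(S\cup T)\,\pi_y(S\cap T).$$
Indeed, the two products of probabilities differ only at coordinates $f\in S\setminus T$, where $y_f(1-q_f)\le(1-\varepsilon)q_f(1-y_f)$.

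The four functions theorem (Ahlswede and Daykin, 1978) concerns nonnegative functions on the subsets of a finite set. It states that if $f_1(S)f_2(T)\le f_3(S\cup T)f_4(S\cap T)$ for all $S,T$, then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$. Apply it to $\pi_y1_{\mathcal A}$, $\pi_q1_{\mathcal B}$, $\pi_q$ and $(1-\varepsilon)^t\pi_y$. This gives $\pi_y(\mathcal A)\pi_q(\mathcal B)\le(1-\varepsilon)^t$. Finally, $\mathbb P(\Omega_q\cup P\nvdash e)\le\pi_q(\mathcal B)$. $\square$

**Lemma 3 (Removing the anchors).** *Suppose that $\tau\le1$. Let $c:2^E\to[0,h]$ be nonincreasing and supermodular. If the anchor set is uniformly random, then*
$$\mathbb E\,c(\Omega_\tau)\le\mathbb E\,c(P)+hLe^{-t/4}.$$

**Choice of parameters.** Let $C\ge1024$ and set
$$w=Cs(h),\qquad t=\Big\lfloor\frac{w}{8Ln}\Big\rfloor,\qquad\varepsilon=\frac{w}{4(h+w)}\le\frac14 .\tag{3}$$
We have $t\ge w/(16Ln)$ and $w^2\ge\frac C2(h+w)Ln\ell$. Therefore
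$$|P|\le w/8,\qquad\tau(E)\le w/4,\qquad\varepsilon t\ge C\ell/128\ge8\ell .\tag{4}$$
Both $p$ and $\tau$ are constant, and $p(E)\ge h+w$. So $q=p-\tau$ is nonnegative and $q(E)\ge h+3w/4$. For $y=(1-\varepsilon)q$ we get $y(E)\ge h+w/2$, and hence $y(B)\ge h+1$.

**Step 1.** Fix an anchor set. The permutations in $\Gamma$ that fix the anchors act transitively on $B$. So
$$\gamma=\mathbb P\big((\Omega_y\cap B)\setminus e\vdash e\big)$$
is the same for all $e\in B$. This event is independent of $\{e\in\Omega_y\}$. Taking expectations in Lemma 1 with $S=\Omega_y\cap B$ gives $(1-\gamma)y(B)\le h$. Thus $\gamma\ge1/(h+1)\ge n^{-2}$, where we used $h+1\le y(B)\le n^2$.

**Step 2.** By Lemma 2 and a union bound,
$$\mathbb P\big(\Omega_q\cup P\nvdash e\text{ for some }e\in E\big)\le n^4e^{-\varepsilon t}.\tag{5}$$

**Step 3.** Let $\Omega_q$ and $\Omega_\tau$ be independent. Their union is stochastically dominated by $\Omega_p$, so it suffices to treat the union.

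*Case (a).* Condition on $\Omega_q$ and apply Lemma 3 to $c(S)=k-\rho(\Omega_q\cup S)$. This function is at least one unless $\Omega_q\cup S$ is finitely completable. Also $c(P)=0$ outside the event in (5). After averaging over $\Omega_q$, the failure probability is at most
$$h\big(n^4e^{-\varepsilon t}+2e^{-t/4}\big)\le2n^6e^{-8\ell}\le\delta/2 .\tag{6}$$

*Case (b).* Take $C\ge2048$. Case (a), applied to $q$, shows that $\Omega_q$ is finitely completable with probability at least $1-\delta/2$. On that event put
$$c(S)=\log_2[F_E:F_{\Omega_q\cup S}].$$
By (F2), $c$ takes values in $[0,h]$. It is at least one unless $\Omega_q\cup S$ is uniquely completable. It is nonincreasing, and it is supermodular because the degree of $\theta_e$ over a field cannot increase when the field grows. Lemma 3 and (5) bound the remaining failure probability by (6). This proves (b).

For (c) we use a deterministic criterion. Let $E_{-v}$ be the set of entries that do not contain the index $v$.

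**Lemma 4.** *Under Assumption 3, suppose that $\Omega$ is finitely completable, that it is connected as a graph on $\mathcal V$, and that $\rho(\Omega\cap E_{-v})=\rho(E_{-v})$ for every $v$. Then $\Omega$ is uniquely completable.*

Apply (a), with failure probability $\delta/(n+2)$, to $n+2$ structures. The first is $\mathcal M$. The next $n$ are the $\mathcal M_{E_{-v}}$, which have dimension at most $k$ and expected sample size at least $N-n$. The last is the linear family $\Theta_{ij}=a_i+b_j$. It has dimension $n-1$, and its finitely completable sets are the connected graphs on $\mathcal V$.

The change of failure probability at most triples $\ell$, and $n+s(n)\le3Ln\ell$. So all these applications are valid for large $C$. Lemma 4 now gives (c). $\square$

### 4.2 Proof of Theorem 2

Split an anchor set into layers $\Pi_1,\dots,\Pi_t$, each with one index from every group. Let $P_j$ be the set of entries of $P$ that avoid $\Pi_{j+1}\cup\dots\cup\Pi_t$. Thus $P_0=\emptyset$ and $P_t=P$. For $\Omega\subseteq B$, define
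$$A_j=\big\{e\in B:\ e\notin\operatorname{cl}\big((\Omega\setminus e)\cup P_j\big)\big\}.$$
Under independent sampling, the events $\{e\in A_j\}$ and $\{e\in\Omega\}$ are independent.

**Lemma 5.** *For $0\le j<t$, we have $B\setminus A_j\subseteq\operatorname{cl}\big((\Omega\setminus A_{j+1})\cup P_j\big)$.*

*Proof.* Let $e\in B\setminus A_j$. Choose a minimal $Z\subseteq(\Omega\setminus e)\cup P_j$ with $e\in\operatorname{cl}(Z)$. It suffices to show that no $f\in Z\cap\Omega$ lies in $A_{j+1}$.

By minimality and exchange, $f\in\operatorname{cl}((Z\setminus f)\cup e)$. Choose an index $v$ of $f$ that is not in $e$. Let $\sigma$ exchange $v$ with the member of $\Pi_{j+1}$ in its group. Then $\sigma e=e$. Since $Z$ avoids $\Pi_{j+1},\dots,\Pi_t$, we also have $\sigma Z\subseteq(Z\setminus f)\cup P_{j+1}$.

So $\operatorname{cl}((Z\setminus f)\cup P_{j+1})$ contains $e$, and therefore contains $f$. Hence $f\notin A_{j+1}$. $\square$

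**Part (a).** For every $\Omega$ and $A$,
$$\rho(\Omega)\le\rho(E\setminus A)+|\Omega\cap A| .\tag{7}$$
Taking expectations gives the lower bound.

For the upper bound we use the min–max theorem of Edmonds (1970):
$$\max\{y(E):0\le y\le p,\ y(S)\le\rho(S)\text{ for all }S\}=\min_A\big(\rho(E\setminus A)+p(A)\big).$$
The right side is $k-\operatorname{def}(p)$. Let $y$ attain the maximum, and take $t=1$.

For $0\le\lambda\le1$, let $\Omega^\lambda=\Omega_{\lambda y}\cap B$. Put $H_j(\lambda)=\mathbb E\,y(B\setminus A_j)$ for $j=0,1$, with $A_j$ computed from $\Omega^\lambda$. By Lemma 5,
$$y(B\setminus A_0)\le\rho(B\setminus A_0)\le|\Omega^\lambda\setminus A_1| .$$
Taking expectations gives $H_0\le\lambda H_1$, so $H_1-H_0\ge(1-\lambda)H_0$.

The expected rank is multilinear in the sampling probabilities. Differentiating it gives
$$\frac{d}{d\lambda}\,\mathbb E\,\rho(\Omega^\lambda\cup P_j)=y(B)-H_j(\lambda).$$
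Consequently,
$$\int_0^1(1-\lambda)H_0\,d\lambda\le\int_0^1(H_1-H_0)\,d\lambda=\rho(P)+\mathbb E\rho(\Omega^1)-\mathbb E\rho(\Omega^1\cup P)\le Ln .$$
Let $I=\int_0^1H_0\,d\lambda$, and assume $k>0$, the other case being trivial. Since $0\le H_0\le k$, the left side is smallest, for given $I$, when $H_0=k$ on $[1-I/k,1]$ and is zero elsewhere. It is therefore at least $I^2/(2k)$, and $I\le\sqrt{2kLn}$. Finally,
$$\mathbb E\rho(\Omega_p)\ge\mathbb E\rho(\Omega^1)=y(B)-I\ge k-\operatorname{def}(p)-Ln-\sqrt{2kLn}.$$

**Part (b).** Fix an anchor set and let $\Omega=\Omega_q\cap B$. Each member of $\Omega\cap A_{j+1}$ lies outside the closure of the rest of $\Omega\cup P_{j+1}$. Removing all of them lowers the rank by their number. Lemma 5 and submodularity then give
$$\begin{aligned}\rho(\Omega\cup P_{j+1})-|\Omega\cap A_{j+1}|&=\rho\big((\Omega\setminus A_{j+1})\cup P_{j+1}\big)\\&\ge\rho\big((B\setminus A_j)\cup P_{j+1}\big)\\&\ge\rho(B\cup P_{j+1})-\nu_B(A_j).\end{aligned}$$
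Let $a_j=\mathbb E|\Omega\cap A_j|=\mathbb E\,q(A_j)$. By (2),
$$a_{j+1}+\mathbb E\big[\rho(B\cup P_{j+1})-\rho(\Omega\cup P_{j+1})\big]\le(1-\varepsilon)a_j .$$
Both terms on the left are nonnegative. Also $a_0\le k$, because $\Omega\cap A_0$ is independent in the matroid. Iterating gives
$$\mathbb E[k-\rho(\Omega_q\cup P)]\le k(1-\varepsilon)^t .$$
Lemma 3, applied to $c(S)=k-\rho(\Omega_q\cup S)$, now yields $\mathbb E[k-\rho(\Omega_p)]\le k(e^{-\varepsilon t}+Le^{-t/4})$. Markov's inequality finishes the proof. $\square$

### 4.3 Proof of Corollary 1

The converse is (7). For the direct part, use the parameters (3) with $h=k$. Every block $O$ satisfies $\tau(O)\le w/4\le p(O)$, so $q=p-\tau\ge0$. For every nonempty union $A$ of blocks,
$$(1-\varepsilon)q(A)\ge(1-\varepsilon)\big(\nu(A)+3w/4\big)\ge\nu(A)+w/2 .$$

Fix an anchor set. The function $S\mapsto\nu_B(S)-(1-\varepsilon)q(S)$ on subsets of $B$ is supermodular, so the union of its maximizers is a maximizer. This union is invariant under the permutations in $\Gamma$ that fix the anchors. It therefore equals $A\cap B$ for some union $A$ of blocks.

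If $A$ is empty, the maximum is zero. Otherwise (4) gives
$$\nu_B(A\cap B)\le\nu(A)+|P|\le\nu(A)+w/2-|P|\le(1-\varepsilon)q(A\cap B).$$
So (2) holds. By Theorem 2(b), the failure probability is at most $k(L+1)e^{-8\ell}\le\delta$.

Deleting one index increases $\nu(A)$ by at most $n$ and decreases $p(A)$ by at most $n$. After enlarging $C$, we may thus apply the result to the $n+2$ structures used for Theorem 1(c). Lemma 4 gives uniqueness. $\square$

### 4.4 Proof of Corollary 2

Let $\Omega$ be uniquely completable. By (F1), $\mathcal P_\Omega$ is an immersion of $\mathcal M$ at $\Theta^*$. By (F2), no other point of $\mathcal M$ has the same image. Since $\mathcal K$ is compact, there is $c>0$ with
$$\|\mathcal P_\Omega(\Theta-\Theta^*)\|_F\ge c\|\Theta-\Theta^*\|_F\qquad\text{for all }\Theta\in\mathcal K .$$
Let $\widehat\Delta=\widehat\Theta-\Theta^*$. Optimality in (1) and strong convexity give
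$$\frac\mu2\|\mathcal P_\Omega\widehat\Delta\|_F^2\le\sum_{e\in\Omega}\big(\bar X_e-G_e'(\Theta_e^*)\big)\widehat\Delta_e .$$
The bound follows from Cauchy–Schwarz and $\operatorname{Var}\bar X_e=G_e''(\Theta_e^*)/J$.

For the converse, the real points of $\mathcal M$ near $\Theta^*$ form a real manifold of dimension $k$. On it, $\mathcal P_\Omega$ has constant rank $\rho(\Omega)<k$. Its fibre through $\Theta^*$ therefore contains a curve. $\square$

## References

- R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete*, 43, 1978.
- G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 9, 2009.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
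- U. Feige, V. S. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40, 2011.
- S. Gunasekar, A. Banerjee and J. Ghosh. Unified view of matrix completion under general structural constraints. *NIPS*, 2015. arXiv:1603.08708.
- S. Gunasekar, P. Ravikumar and J. Ghosh. Exponential family matrix completion under structural constraints. *ICML*, 2014. arXiv:1509.04397.
- J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 24, 1983.
- B. Jackson, T. Jordán and S. Tanigawa. Unique low rank completability of partially filled matrices. *J. Combin. Theory Ser. B*, 121, 2016.
- F. J. Király, Z. Rosen and L. Theran. Algebraic matroids with graph symmetry. arXiv:1312.3777, 2013.
- F. J. Király and L. Theran. Coherence and sufficient sampling densities for reconstruction in compressed sensing. arXiv:1302.2767, 2013.
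- F. J. Király, L. Theran and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 16, 2015.
- M. Krivelevich, A. Lew and P. Michaeli. Rigid partitions: from high connectivity to random graphs. arXiv:2311.14451, 2023.
- M. Krivelevich, A. Lew and P. Michaeli. Combinatorial sufficient conditions for graph rigidity and applications to random graphs. arXiv:2602.23713, 2026.
- S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory*, 63, 2017.
- A. Lew, E. Nevo, Y. Peled and O. E. Raz. Sharp threshold for rigidity of random graphs. *Bull. London Math. Soc.*, 55, 2023.
- Y. Peled and N. Peleg. On the rigidity of random graphs in high-dimensional spaces. arXiv:2412.13127, 2024.
- D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inform. Theory*, 19, 1973.
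- S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B*, 113, 2015.
- W. Whiteley. Cones, infinity and one-story buildings. *Structural Topology*, 8, 1983.
- H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

Let $e_1,\dots,e_m$ be the entries in question. In case (a) they are independent in the matroid, so $m\le k$.

In case (b), the fields $K_l=F_{\{e_1,\dots,e_l\}}$ increase strictly. Let $I$ be the set of $l$ for which $\theta_{e_l}$ is transcendental over $K_{l-1}$. Then $|I|\le k$. Put $K_l'=K_l(\theta_{e_i}:i\in I)$.

For $l\notin I$, the elements $\theta_{e_i}$ with $i\in I$ and $i>l$ are algebraically independent over $K_l$. Hence $[K_l':K_{l-1}']=[K_l:K_{l-1}]\ge2$. Multiplying these degrees and using (F2) and (F3),
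$$2^{m-|I|}\le[K_m:K_0']\le\deg\mathcal M_{\{e_1,\dots,e_m\}}\le\deg\mathcal M .\qquad\square$$

### A.2 Proof of Lemma 3

Let $R,S\subseteq E$, and let $R'$ keep each member of $R$ independently with probability $u$. Then
$$\mathbb E\,c(S\cup R')\le(1-u)\,c(S)+u\,c(S\cup R).\tag{8}$$
This is the sampling inequality of Feige, Mirrokni and Vondrák (2011). To verify it, add the members of $R$ in a fixed order. Each is kept with probability $u$. By supermodularity, it then lowers $c$ at least as much as it would if all earlier members had been kept. Summing gives (8).

Let $R_i$ be the set of entries containing the index $i$, and let $u_i=2t/n(i)\le1$. Form the sets $R_i'$ independently, with probabilities $u_i$. Their union contains each entry $\{i,j\}$ independently, with probability at most $u_i+u_j$. Applying (8) to one index at a time gives
$$\mathbb E\,c(\Omega_\tau)\le\mathbb E\,c\Big(\bigcup_iR_i'\Big)\le\mathbb E\,c\Big(\bigcup_{i\in U}R_i\Big),$$
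where $U$ contains each index $i$ independently with probability $u_i$.

The number of members of $U$ in a group is binomial with mean $2t$. By Chernoff's bound, all these numbers are at least $t$, except with probability at most $Le^{-t/4}$. On that event, choose $t$ members of $U$ uniformly in each group. They form a uniformly random anchor set with $P\subseteq\bigcup_{i\in U}R_i$. Off that event, use $c\le h$. $\square$

### A.3 Proof of Lemma 4

Write $\Phi(x,y)=(x_i^\top y_j)_{ij}$. Since $Y$ is irreducible and spans $\mathbb C^D$, so does every nonempty open subset of $Y$. In particular, a generic $y\in Y$ does not annihilate a given nonzero subspace. The same holds for $X$. Hence a generic point of $X^{n_1}\times Y^{n_2}$ is smooth and has the following property.

> $(\ast)$ No nonzero vector tangent to $X$ at some $x_i$ is annihilated by $r$ of the vectors $y_j$. The same holds with rows and columns exchanged.

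Call such points *good*. Let $\mathcal M^\circ$ be a dense Zariski-open set of smooth points of $\mathcal M$ that are images of good points, and at which every $\mathcal P_S$ has rank $\rho(S)$.

Suppose that $\Omega$ is not uniquely completable. The image of $\mathcal M\setminus\mathcal M^\circ$ has dimension less than $k=\dim\mathcal M_\Omega$. So a generic smooth point of $\mathcal M_\Omega$ has two distinct preimages $\Theta,\Theta'\in\mathcal M^\circ$. The projection is a local biholomorphism at both. This gives a biholomorphism $\Psi$ from a neighbourhood $W\subseteq\mathcal M^\circ$ of $\Theta$ onto a neighbourhood of $\Theta'$ in $\mathcal M^\circ$, with $\Psi(\Theta)=\Theta'$. The set
$$Q=\{e:\Psi(\Xi)_e=\Xi_e\text{ for all }\Xi\in W\}$$
contains $\Omega$. We show that $Q=E$, which contradicts $\Theta\ne\Theta'$.

**Locality.** At points of $\mathcal M^\circ$, a tangent vector that vanishes on $\Omega\cap E_{-v}$ vanishes on $E_{-v}$, because the two projections have equal rank. Moving only the latent vector of the index $v$ leaves the coordinates $\Omega\cap E_{-v}$ of $\Psi\circ\Phi$ fixed. It therefore leaves all coordinates in $E_{-v}$ fixed. So, locally, $(\Psi\circ\Phi)_{ij}$ depends only on $x_i$ and $y_j$.

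**Four indices.** Suppose that $(i,j'),(i',j'),(i',j)\in Q$, with $i\ne i'$ and $j\ne j'$. Fix any $\Xi\in W$, and write $\Xi=\Phi(x,y)$ and $\Psi(\Xi)=\Phi(x',y')$ with good points. Let $S$ be the set of entries avoiding $i,i',j,j'$.

By Assumption 3, the fibres of $\mathcal P_S$ through $\Xi$ and $\Psi(\Xi)$ are locally manifolds of dimension $2(r_1+r_2)$. Vary the four latent vectors and freeze the others. By $(\ast)$ this is an immersion into the fibre, so by equality of dimensions it is a chart.

By locality, $\Psi$ maps the first fibre into the second. In these charts it is a local biholomorphism with four components $\alpha_i,\alpha_{i'},\beta_j,\beta_{j'}$. For each frozen column $l$, locality shows that $\alpha_i^\top y_l'$ depends only on the latent vector of row $i$. By $(\ast)$, these numbers determine $\alpha_i$ locally. The same applies to the other three components. Thus each is a function of its own latent vector alone, and each is an open map.

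**Linearity.** Since $(i,j')\in Q$,
$$\alpha_i(\xi)^\top\beta_{j'}(\eta)=\xi^\top\eta$$
for all $\xi\in X$ near $x_i$ and $\eta\in Y$ near $y_{j'}$. The values of $\beta_{j'}$ contain a basis of $\mathbb C^D$. Hence $\alpha_i(\xi)=U_i\xi$ for a matrix $U_i$, which is unique because the vectors $\xi$ span. Likewise $\beta_{j'}(\eta)=V_{j'}\eta$, and $U_i^\top V_{j'}=I$.

The other two entries give $U_{i'}^\top V_{j'}=I$ and $U_{i'}^\top V_j=I$. Therefore $U_i^\top V_j=I$, and $\Psi(\Xi)_{ij}=\Xi_{ij}$. Since $\Xi\in W$ was arbitrary, $(i,j)\in Q$.

The bipartite graph $Q$ is connected, and it joins the ends of each of its paths of length three. A shortest path from a row to a column must then have length one. Hence $Q=E$. $\square$

### A.4 The dimension condition in Assumption 3

Let $g(a,b)$ be the dimension of the kernel of $d\Phi$ at a generic point of $X^a\times Y^b$. The $a\times b$ model has dimension $ar_1+br_2-g(a,b)$.

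For $a,b\ge r$, property $(\ast)$ shows that a kernel vector has at most one extension to an added row or column. So $g$ is nonincreasing in each argument on this range. By $(\ast)$ again, a kernel vector is determined by its row components, so $g(r,r)\le r^2$. Hence $g(a,a)=g(a+1,a+1)$ for some $a$ with $r\le a\le r^2+r$.

For this $a$, every kernel vector of the $a\times a$ model extends to any generic added pair of a row and a column. The new row component is determined by the original columns, so it does not depend on the added column. Likewise, the new column component does not depend on the added row. These extensions therefore combine into a kernel vector for any number of added rows and columns.

It follows that $g(a',b')=g(a,a)$ for all $a',b'\ge a$. If $n_1,n_2\ge r^2+r+2$, then $g(n_1,n_2)=g(n_1-2,n_2-2)$. Deleting two rows and two columns thus lowers the dimension by exactly $2(r_1+r_2)$. $\square$
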